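# NO FALLBACK FOR MONOTONE OPERATORS: NEAR-TIGHT ORACLE BOUNDS FOR VARIATIONAL INEQUALITIES IN HIGH-DIMENSIONAL ℓ_p GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex function with an $L$-Lipschitz gradient can be minimized over a ball of radius $R$ at rate $LR^2/T$, whatever the norm and the dimension. We show that this guarantee has no polynomial counterpart for general monotone operators. On a box of dimension $d\ge T(T+1)$, every deterministic method with $T$ queries has gap $\Omega(LR^2/\log^2T)$ on some monotone operator that is $L$-Lipschitz from $\ell_\infty$ to $\ell_1$. Two queries already give $2LR^2$. The proof uses one explicit operator, built from the increments of a running maximum with randomized thresholds.

For deterministic methods with feasible queries, the same operator gives three further results. On $\ell_p$ and Schatten-$p$ balls with $d\ge T(T+1)$, the minimax gap is $LR^2T^{-2/\max\{p,2\}}$ for every $1\le p\le\infty$, up to logarithms of $T$ and $d$. A Banach space admits a polynomial rate if and only if it is superreflexive. On a box with $d\ge(T+1)^2$, operators of curvature rotation number at most $k\ge2$ have minimax gap $LR^2\min\{1,k/T\}$, again up to logarithms of $T$ and $d$. For $p\ge2$ the $\ell_p$ and Schatten lower bounds extend to randomized methods, in a larger polynomial dimension.

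## 1 INTRODUCTION

Smooth convex minimization on a box has a fallback. Adaptive methods pay the trace of one diagonal matrix that dominates every Hessian, and this can be $d$ times the $\ell_\infty$ smoothness constant $L$ (Xie et al., 2026). Anonymous (2027) split that factor into a Grothendieck constant and a *rotation number* $k$, and showed that the minimax error for $T\le d$ is $LR^2\min\{1/T,k/T^2\}$ up to a logarithm. However large the rotation, conditional gradient keeps the rate $LR^2/T$ (Jaggi, 2013).

The fallback works by decreasing an objective, and equilibrium problems have none. A monotone variational inequality gives an operator with $\langle F(x)-F(y),x-y\rangle\ge0$ and asks for a point of a convex set $X$ with small

$$\operatorname{Gap}_F(x)=\sup_{y\in X}\langle F(y),x-y\rangle. \tag{1}$$

The standard method, mirror-prox (Nemirovski, 2004), needs a strongly convex regularizer, and on a box its bound is $dLR^2/T$. There is reason to hope for better. Grothendieck's inequality does not require symmetry, so each Jacobian still has a diagonal majorant of trace $O(L)$. Do monotone operators have a fallback?

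**One ratchet.** They have none with a polynomial rate. For deterministic methods on a box of dimension $d\ge T(T+1)$, Theorem 4.1 shows that the minimax gap after $T\ge3$ queries satisfies

$$\frac{c\,LR^2}{\ln^2T}\ \le\ \operatorname{Risk}(T)\ \le\ 2LR^2. \tag{2}$$

The upper bound takes two queries. A gap of $\varepsilon LR^2$ in every dimension therefore costs $\exp(\Omega(\varepsilon^{-1/2}))$ queries, against $O(1/\varepsilon)$ for gradients. All our lower bounds come from one operator on $\mathbb R^T$, which we call the *ratchet* (Theorem 2.1).

**Why an operator can hide more than a gradient.** The classical hard function is a maximum of $T$ linear pieces whose offsets differ by about $1/T$. Its gradient puts all its mass on the highest piece. A smoothing that keeps the later pieces hidden must have width about $1/T$, which costs a Lipschitz constant of order $T$.

The increments of the *running* maximum also form a monotone operator, but their mass is spread over all the heights that the running maximum passes. Undiscovered pieces sit at height zero. We can therefore smooth coarsely far from zero and finely near zero, where there is proportionally little mass. Each dyadic range of heights costs $O(\log T)$, and there are $O(\log T)$ ranges.

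**Consequences.** The ratchet turns any strategy for hiding linear functionals with margin $\Delta$ into a lower bound of order $LR^2\Delta^2/\log^2T$ (Theorem 3.2). This gives the last column of Table 1, where each entry is $T$ times its neighbour. For deterministic methods with feasible queries, it also shows that polynomial rates exist exactly in superreflexive spaces (Theorem 4.2).

*Table 1: Deterministic minimax orders for $L=R=1$ in high dimension, up to logarithms of $T$ and $d$. The middle column is the objective error (Guzmán & Nemirovski, 2015; Anonymous, 2027). The last is the gap (Theorems 4.1 and 5.1).*

| geometry | smooth convex minimization | Lipschitz monotone operators |
|---|---|---|
| $\ell_p$, $1\le p\le2$ | $T^{-2}$ | $T^{-1}$ |
| $\ell_p$, $2<p<\infty$ | $T^{-1-2/p}$ | $T^{-2/p}$ |
| box | $T^{-1}$ | $1$ |
| box, rotation at most $k\ge2$ | $\min\{1/T,\,k/T^2\}$ | $\min\{1,\,k/T\}$ |

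**Related work.** In Euclidean geometry the rate $1/T$ is known to be optimal (Nemirovski, 2004; Ouyang & Xu, 2021). For $p>2$, we know of no published lower bound for Lipschitz monotone operators that decays more slowly than $1/T$. Optimality of mirror-prox outside Euclidean geometry is not automatic: it has been beaten for bilinear box–simplex games (Sherman, 2017) and for matrix games on simplices (Karmarkar et al., 2025). Guzmán & Nemirovski (2015) treated smooth minimization in $\ell_p$, and Martínez-Rubio et al. (2026) study it when the domain and the smoothness use different norms.

Our upper bounds use known methods: dual extrapolation (Nesterov, 2007), uniformly convex regularizers (Srebro et al., 2011), and metrics learned from the movement of the iterates (Ene et al., 2021). The lower bounds use resisting oracles (Nemirovski & Yudin, 1983), robust zero-chains (Carmon et al., 2020) and random hidden directions (Diakonikolas & Guzmán, 2020). Monotonicity is proved with a storage function in the sense of Willems (1972). The threshold weights resemble the geometric noise of differential privacy (Ghosh et al., 2012). The new ingredient is a monotone zero-chain of length $T$ with a constant gap and a polylogarithmic $\ell_\infty\to\ell_1$ Lipschitz constant.

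## 2 ONE RATCHET, FOUR PROPERTIES

**Parameters.** Fix $T\ge2$. Put $m=\lceil\log_2(4T)\rceil\ge3$ and $\delta=2^{-m}$, so that $1/(8T)<\delta\le1/(4T)$. For $j=0,\dots,2m$ define thresholds and positive weights by

$$\theta_j=1+\frac{j}{2m},\qquad \mu_j\propto2^{-|j-m|},\qquad \sum_j\mu_j\theta_j^2=1. \tag{3}$$

Then $\theta_j\in[1,2]$ and $\sum_j\mu_j\le\sum_j\mu_j\theta_j\le1$. Neighbouring weights differ by a factor of two, and the end weights satisfy $\mu_0=\mu_{2m}\le\delta$.

**The recursion.** For $z\in\mathbb R^T$ let $Q(z)=\|(z-\mathbf 1)_+\|_m$. Start from $M_0=Q(z)-1$, and for $s=1,\dots,T$ put

$$a_{s,j}=(z_s-\theta_jM_{s-1})_+,\qquad G_s=\sum_j\mu_ja_{s,j},\qquad M_s=M_{s-1}+\delta+\sum_j\mu_j\theta_ja_{s,j}. \tag{4}$$

The *ratchet* is the map

$$\Phi(z)=G(z)+\nabla\big(\tfrac12Q^2\big)(z).$$

The function $Q$ vanishes when $z\le\mathbf 1$. Its only role is to make the Lipschitz bound hold on all of $\mathbb R^T$.

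The state $M_s$ increases with $s$. Since $a_{s,j}\ge z_s-\theta_jM_{s-1}$, the normalization in (3) gives the *reset inequality*

$$M_s\ \ge\ \delta+z_s\sum_j\mu_j\theta_j\ \ge\ \delta+\min\{z_s,0\}. \tag{5}$$

Thus a single input near zero lifts the state above zero, whatever came before.

**Theorem 2.1 (the ratchet).** For all $z,z'\in\mathbb R^T$:

(a) *(monotonicity)* $\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge\frac12\big(M_T(z)-M_T(z')\big)^2$.

(b) *(Lipschitz bound)* $\|\Phi(z)-\Phi(z')\|_1\le100\,m^2\|z-z'\|_\infty$.

(c) *(hiding)* If $1\le t\le T$ and $|z_s|<\delta/2$ for all $s\ge t$, then $\Phi(z)=\Phi(z_1,\dots,z_t,0,\dots,0)$, and $\Phi_s(z)=0$ for $s>t$.

(d) *(gap)* Let $z^*=-2\cdot\mathbf 1$. If $z_T\ge-\delta$, then $y=\frac34z+\frac14z^*$ satisfies $\langle\Phi(y),z-y\rangle\ge1/96$.

*Proof of (a).* A hat denotes the value at $z$ minus the value at $z'$. The positive part is nondecreasing and 1-Lipschitz, so

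$$\hat a_{s,j}\,(\hat z_s-\theta_j\hat M_{s-1})\ge\hat a_{s,j}^2.$$

Put $D_s=\hat M_s-\hat M_{s-1}=\sum_j\mu_j\theta_j\hat a_{s,j}$. Cauchy–Schwarz and (3) give $D_s^2\le\sum_j\mu_j\hat a_{s,j}^2$. Hence

$$\hat G_s\hat z_s\ \ge\ D_s^2+D_s\hat M_{s-1}\ \ge\ \tfrac12\hat M_s^2-\tfrac12\hat M_{s-1}^2.$$

Summing over $s$ gives $\langle\hat G,\hat z\rangle\ge\frac12\hat M_T^2-\frac12\hat M_0^2$.

The function $Q$ is convex and nonnegative, so $\langle\nabla(\frac12Q^2)(z),z-z'\rangle\ge Q(z)\,(Q(z)-Q(z'))$. Add the same inequality with $z$ and $z'$ exchanged. The second term of $\Phi$ then contributes at least $\hat Q^2=\hat M_0^2$, which proves (a). □

**Near-ties are paid for by progress.** The sensitivity of step $s$ is governed by the total weight $\alpha_s$ of the thresholds with $a_{s,j}>0$. Because the weights are geometric, a step cannot be sensitive without moving the state:

$$\alpha_s\ \le\ \delta+6m\,\frac{M_s-M_{s-1}}{|M_{s-1}|}\qquad\text{when } M_{s-1}\ne0. \tag{6}$$

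The state crosses each dyadic range once, and the drift $\delta$ carries it past zero in two steps. This gives $\sum_s\alpha_s=O(m^2)$. Appendix B proves (6) and parts (b)–(d).

## 3 HIDING: A LOWER BOUND FOR EVERY NORM

**The oracle model.** Let $E$ be a real Banach space and $X_R$ its closed ball of radius $R$. Let $\mathcal M_L$ be the class of monotone operators $F:E\to E^*$ with $\|F(x)-F(y)\|_*\le L\|x-y\|$. A deterministic $T$-step method queries $F$ at $x_1,\dots,x_T\in X_R$. Each query is a function of the earlier answers, and the output is $x_T$. For a class $\mathcal C$ put

$$\operatorname{Risk}_{\mathcal C}(T)=\inf_{\text{methods}}\ \sup_{F\in\mathcal C}\ \operatorname{Gap}_F(x_T),$$

with the gap taken over $X_R$. We omit the subscript when $\mathcal C=\mathcal M_L$. This risk scales as $LR^2$.

By monotonicity, the strong gap $\sup_y\langle F(x),x-y\rangle$ is at least (1), so our lower bounds apply to it too. They also hold when the oracle returns the whole germ of $F$ at the query. Throughout, $c$ and $C$ denote positive absolute constants.

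**Definition 3.1 (hiding).** The space $E$ *hides $T$ functionals with margin $\Delta>0$* if there is a rule with the following properties. It is shown points $x_1,\dots,x_T$ of the unit ball one at a time. It answers $x_t$ with a functional $\ell_t$ such that

$$\|\ell_t\|_*\le1,\qquad|\ell_t(x_s)|\le\frac{\Delta}{32T}\quad\text{for all }s\le t. \tag{7}$$

After $T$ rounds, some $x^*$ in the unit ball satisfies $\ell_t(x^*)=-\Delta$ for every $t$.

**Theorem 3.2 (the margin is paid squared).** If $E$ hides $T\ge2$ functionals with margin $\Delta$, then

$$\operatorname{Risk}(T)\ \ge\ \frac{LR^2\Delta^2}{(200\,m)^2},\qquad m=\lceil\log_2(4T)\rceil.$$

*Proof.* Take $L=R=1$. Put $b=\Delta/(200m^2)$ and $z_t(x)=2\ell_t(x)/\Delta$.

*Step 1: the transcript.* When the method queries $x_t$, obtain $\ell_t$ from the rule and answer with

$$F^t(x)=b\sum_{s\le t}\Phi_s\big(z_1(x),\dots,z_t(x),0,\dots,0\big)\,\ell_s.$$

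Let $F=F^T$ be the last of these operators.

*Step 2: consistency.* By (7), $|z_s(x_t)|\le1/(16T)<\delta/2$ for all $s\ge t$. The strict inequality persists near $x_t$. By Theorem 2.1(c), $F=F^t$ on a neighbourhood of $x_t$. The transcript is therefore the run of the method on $F$.

*Step 3: membership.* We have

$$\langle F(x),u\rangle=\tfrac{b\Delta}{2}\,\langle\Phi(z(x)),z(u)\rangle. \tag{8}$$

So $F$ is monotone by Theorem 2.1(a). By Theorem 2.1(b) and the choice of $b$,

$$\langle F(x)-F(y),u\rangle\ \le\ \max_t|\ell_t(x-y)|\cdot\max_t|\ell_t(u)|. \tag{9}$$

Hence $F\in\mathcal M_1$.

*Step 4: the gap.* We have $z(x^*)=z^*$ and $z_T(x_T)\ge-\delta$. The point $y=\frac34x_T+\frac14x^*$ is feasible. By (8) and Theorem 2.1(d),

$$\langle F(y),x_T-y\rangle\ \ge\ \frac{b\Delta}{192}=\frac{\Delta^2}{38400\,m^2}.\qquad\square$$

## 4 UNIFORM CONVEXITY SETS THE RATE

Write $S_p^d$ for the real $d\times d$ matrices with the Schatten-$p$ norm. For $p=\infty$ this is the spectral norm.

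**Theorem 4.1 ($\ell_p$ and Schatten balls).** Let $1\le p\le\infty$, $T\ge3$ and $E\in\{\ell_p^d,S_p^d\}$. Assume $d\ge4T$ if $p\le2$, and $d\ge T(T+1)$ if $p>2$. Then

$$\frac{c\,LR^2}{T^{2/\max\{p,2\}}\ln^2T}\ \le\ \operatorname{Risk}(T)\ \le\ LR^2\min\Big\{2,\ \frac{C\kappa}{T^{2/\max\{p,2\}}}\Big\}, \tag{10}$$

where $\kappa=1$ for $p\ge2$ and $\kappa=\min\{1/(p-1),\ln d\}$ for $p<2$. Moreover:

(a) The lower bound remains true if $x_1,\dots,x_{T-1}$ may lie anywhere in $E$.

(b) If $p\ge2$ and $d\ge CT^4\ln T$, it holds for the expected gap of randomized methods with queries in $X_R$.

For $p\ge2$, each functional is hidden in its own block of coordinates, with margin $T^{-1/p}$. For $p\le2$, the functionals are orthogonal and nearly flat, with margin $(2T)^{-1/2}$. Appendix C gives these rules and the matching method.

The pattern extends beyond $\ell_p$. Let $q_E\in[2,\infty]$ be the infimum of the exponents $q$ for which $E$ has Rademacher cotype $q$. Recall that $E$ is *superreflexive* exactly when it has an equivalent uniformly convex norm. A *UMD space* is one in which martingale differences are unconditional; examples are $L_p$ and the Schatten-$p$ class for $1<p<\infty$.

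**Theorem 4.2 (a dichotomy for Banach spaces).** Let $E$ be infinite-dimensional and $T\ge3$.

(a) If $E$ is superreflexive, there are $C_E<\infty$ and $a_E>0$ with $\operatorname{Risk}(T)\le C_ELR^2T^{-a_E}$.

(b) If $E$ is not superreflexive, then $\operatorname{Risk}(T)\ge cLR^2/\ln^2T$.

(c) In either case $\operatorname{Risk}(T)\ge cLR^2T^{-2/q_E}/\ln^2T$. If $E$ is a UMD space, then $\operatorname{Risk}(T)=LR^2\,T^{-2/q_E+o(1)}$ as $T\to\infty$.

By (a) and (b), the number of queries needed for a gap of $\varepsilon LR^2$ is either at most polynomial in $1/\varepsilon$ or at least $\exp(\Omega(\varepsilon^{-1/2}))$.

## 5 ON THE BOX, ROTATION IS PAID IN FULL

We return to $E=\ell_\infty^d$ and extend the constants of Anonymous (2027) to Jacobians that need not be symmetric. For a diagonal $H\succeq0$ write $\|u\|_H^2=u^\top Hu$. Define

$$\begin{aligned}
\nu(J)&=\min\{\operatorname{Tr}H:\ u^\top Jv\le\|u\|_H\|v\|_H\ \ \forall u,v\},\\
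\Lambda^\circ(F)&=\sup\nolimits_x\ \nu(DF(x)),\\
\Lambda(F)&=\min\{\operatorname{Tr}H:\ \langle F(x)-F(y),u\rangle\le\|x-y\|_H\|u\|_H\ \ \forall x,y,u\}.
\end{aligned}$$

The minima range over diagonal $H\succeq0$, and the supremum over points of differentiability. The rotation number is $\varrho(F)=\Lambda(F)/\Lambda^\circ(F)$, with $\varrho=1$ for constant $F$. Every affine operator has $\varrho=1$.

Adding the two measures in Grothendieck's factorization (Theorem A.1) gives $\nu(J)\le2K_G\|J\|_{\infty\to1}$. Therefore

$$\Lambda(F)\le4\,\varrho(F)\,L\qquad\text{for }F\in\mathcal M_L. \tag{11}$$

**Theorem 5.1 (the price of rotation).** Let $\mathcal R_{L,k}=\{F\in\mathcal M_L:\varrho(F)\le k\}$. For $k\ge2$, $T\ge3$ and $d\ge(T+1)^2$,

$$\frac{c\,LR^2}{\ln^2T}\min\Big\{1,\frac kT\Big\}\ \le\ \operatorname{Risk}_{\mathcal R_{L,k}}(T)\ \le\ LR^2\min\Big\{2,\ \frac{80\,k\log_2(4d)}{T}\Big\}. \tag{12}$$

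The upper bound holds for all $k\ge1$ and all $d$. Its method needs $R$ and $kL$, but no diagonal majorant.

For minimization, $T=k$ is where acceleration begins. For monotone operators it is, up to logarithms, where convergence begins. Gradients admit the rate $1/T$ at any rotation, and affine monotone operators admit $(\log d)/T$. The obstruction in (2) thus needs both a nonsymmetric Jacobian and a majorant that moves. The proof is in Appendix D.

## 6 DISCUSSION

Lipschitz continuity controls a monotone operator on the box at each point as well as it controls a gradient, up to a constant. It does not stop the operator from handing its sensitivity from one block of coordinates to the next. The ratchet does this $T$ times with Lipschitz constant $O(\log^2T)$.

**Scope.** The lower bounds concern the class of all Lipschitz monotone operators. We claim nothing for the subclass that comes from two-player zero-sum games, or for operators with Lipschitz Jacobians. The constants are not optimized.

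**Open problems.** (i) We do not determine the exact logarithmic factors in (10) and (12). (ii) On the box, the number of queries needed for a gap of $cLR^2/\ln^2d$ lies between $\sqrt d$ and $d$, up to logarithms. (iii) Our lower bounds for $p<2$ cover only deterministic methods.

## REFERENCES

Anonymous. Grothendieck meets Adam: One probe, three budgets in adaptive optimization. Under review at ICLR, 2027.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *Journal of Machine Learning Research*, 21, 2020.

A. Ene, H. L. Nguyen, and A. Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. *AAAI*, 2021.

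A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing*, 41, 2012.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

R. C. James. Super-reflexive Banach spaces. *Canadian Journal of Mathematics*, 24, 1972.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.

J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces I*. Springer, 1977.

D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

B. Maurey and G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 58, 1976.

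C. A. McCarthy. $c_p$. *Israel Journal of Mathematics*, 5, 1967.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15, 2004.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. *Mathematical Programming*, 109, 2007.

Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185, 2021.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20, 1975.

G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 49, 2012.

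G. Pisier. *Martingales in Banach Spaces*. Cambridge University Press, 2016.

J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.

N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

J. C. Willems. Dissipative dynamical systems, part I: General theory. *Archive for Rational Mechanics and Analysis*, 45, 1972.

S. Xie, T. Wang, B. Wu, and Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. *ICLR*, 2026.

**Roadmap.** Appendix A states the external results. Appendix B completes the analysis of the ratchet. Appendix C proves Theorems 4.1 and 4.2, and Appendix D proves Theorem 5.1. The lower bounds of Theorems 4.1 and 5.1 use nothing from Appendix A.

## A AUXILIARY RESULTS

**Theorem A.1** (Grothendieck; see Pisier, 2012, Theorem 2.1)**.** For every real $d\times d$ matrix $J$ there are probability vectors $\lambda,\lambda'$ such that, for all $u,v$,

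$$|u^\top Jv|\le K_G\|J\|_{\infty\to1}\Big(\sum_i\lambda_iu_i^2\Big)^{1/2}\Big(\sum_i\lambda'_iv_i^2\Big)^{1/2},\qquad K_G<2.$$

**Theorem A.2** (McCarthy, 1967; Ball et al., 1994)**.** In $\ell_p^d$ and in $S_p^d$,

$$\|x\|^p+\|y\|^p-2\big\|\tfrac{x+y}2\big\|^p\ge2^{1-p}\|x-y\|^p\qquad(2\le p<\infty),$$

$$\|x\|^2+\|y\|^2-2\big\|\tfrac{x+y}2\big\|^2\ge\tfrac{p-1}2\|x-y\|^2\qquad(1<p\le2).$$

**Theorem A.3** (Pisier, 1975; 2016, Chapter 10)**.** If $E$ is superreflexive, there are $q\in[2,\infty)$ and an equivalent norm $|\cdot|$ with

$$|x|^q+|y|^q-2\big|\tfrac{x+y}2\big|^q\ge\|x-y\|^q\qquad\text{for all }x,y.$$

A UMD space is superreflexive and has $q_E<\infty$, and for it any finite $q>q_E$ can be used.

**Theorem A.4** (James, 1972; see Pisier, 2016, Chapter 11)**.** If $E$ is not superreflexive, then for every $n$ there are $e_1,\dots,e_n$ in the unit ball of $E$ and $f_1,\dots,f_n$ in the unit ball of $E^*$ with $f_i(e_j)=\frac12$ for $i\le j$ and $f_i(e_j)=0$ for $i>j$.

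**Theorem A.5** (Maurey & Pisier, 1976)**.** If $E$ is infinite-dimensional, then for every $n$ there is a linear map $U:\mathbb R^n\to E$ with $\|a\|_{q_E}\le\|Ua\|\le2\|a\|_{q_E}$.

**Theorem A.6** (Krein, Krasnosel'skii and Milman; see Lindenstrauss & Tzafriri, 1977, §2.c)**.** If $V,W$ are finite-dimensional subspaces of a normed space and $\dim V>\dim W$, then some unit vector $v\in V$ has $\operatorname{dist}(v,W)=1$.

## B PROOFS FOR SECTION 2

Regard (4) as a function of the pair $(M_0,z)$. The pairs $(Q(z)-1,z)$ lie in the convex set

$$P=\{(M_0,z):\ M_0\ge-1,\ \ z_s\le M_0+2\ \ \forall s\}.$$

Let $A_s=\{j:z_s>\theta_jM_{s-1}\}$ be the set of active thresholds, and let $\alpha_s=\sum_{j\in A_s}\mu_j\le1$.

**Lemma B.1 (total activity).** At every point of $P$, $\sum_{s=1}^T\alpha_s\le18m^2$.

*Proof. Step 1: inequality (6).* Let $M=M_{s-1}\ne0$. The numbers $z_s-\theta_jM$ form an arithmetic progression in $j$ with spacing $|M|/(2m)$. So $A_s$ is an initial or a final segment of $\{0,\dots,2m\}$. If it has at most one element, then $\alpha_s\le\delta$.

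Otherwise, remove the active index with the smallest $a_{s,j}$. Its weight is at most twice that of its active neighbour, so the remaining indices have total weight at least $\alpha_s/3$. Each of them has $a_{s,j}\ge|M|/(2m)$. Therefore

$$M_s-M_{s-1}\ \ge\ G_s\ \ge\ \frac{\alpha_s|M|}{6m}.$$

This proves (6).

*Step 2: where active steps begin.* Suppose $\alpha_s>0$. If $M_{s-1}>0$, then $M_{s-1}<z_s\le M_0+2$. If $M_{s-1}\le0$, the bound $M_{s-1}\le M_0+2$ follows from $M_0\ge-1$. So $M_{s-1}\in[M_0,M_0+2]$.

Call a closed interval a *cell* if it does not contain zero and its length is at most its distance from zero. The interval $[M_0,M_0+2]$ is covered by $(-\delta,\delta)$ and at most $2m+2$ cells. These are the dyadic intervals $\pm[2^{-i-1},2^{-i}]$ for $0\le i<m$, and two intervals of length one in $[1,\infty)$.

*Step 3: the cost of a cell.* The state increases, so the steps with $M_{s-1}$ in a given cell are consecutive. All but the last also end in the cell, and their increments sum to at most its length. Use (6) for these steps and $\alpha_s\le1$ for the last. The cell then contributes at most $6m+1$ to $\sum_s(\alpha_s-\delta)_+$.

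*Step 4: summation.* Every increment is at least $\delta$, so at most two steps begin in $(-\delta,\delta)$. Since $m\ge3$,

$$\sum_s\alpha_s\ \le\ T\delta+2+(2m+2)(6m+1)\ \le\ 12m^2+14m+5\ \le\ 18m^2.\qquad\square$$

*Proof of Theorem 2.1(b).* Let $\epsilon=\|z-z'\|_\infty$.

*Step 1: a segment in $P$.* Join $(Q(z)-1,z)$ to $(Q(z')-1,z')$ by a segment parametrized by $[0,1]$, and write a dot for the derivative along it. Then $|\dot z_s|\le\epsilon$ and $|\dot M_0|\le T^{1/m}\epsilon\le2\epsilon$. All quantities in (4) are continuous and piecewise affine along the segment, with finitely many pieces.

*Step 2: the state is stable.* Away from finitely many parameter values,

$$\dot M_s=(1-\beta_s)\dot M_{s-1}+\gamma_s\dot z_s,\qquad \gamma_s=\sum_{j\in A_s}\mu_j\theta_j,\qquad\beta_s=\sum_{j\in A_s}\mu_j\theta_j^2.$$

Since $0\le\gamma_s\le\beta_s\le1$, induction gives $|\dot M_s|\le2\epsilon$ for all $s$.

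*Step 3: the outputs.* At the same parameter values,

$$|\dot G_s|=\Big|\sum_{j\in A_s}\mu_j(\dot z_s-\theta_j\dot M_{s-1})\Big|\le5\epsilon\,\alpha_s.$$

Integrating and applying Lemma B.1 gives $\|G(z)-G(z')\|_1\le90m^2\epsilon$.

*Step 4: the term in $Q$.* Put $v=(z-\mathbf 1)_+$. Where $Q>0$, the convex function $\frac12Q^2$ is $C^2$, with gradient $Q^{2-m}(v_i^{m-1})_i$. Its Hessian equals

$$D=(m-1)\operatorname{diag}\big((v_i/Q)^{m-2}\big)$$

minus a positive semidefinite matrix of rank one. The Hessian thus lies between $0$ and $D$, so its $\infty\to1$ norm is at most $\operatorname{Tr}D$. By Hölder's inequality, $\operatorname{Tr}D\le(m-1)T^{2/m}\le4m$.

The gradient has $\ell_1$ norm at most $2Q$, so it is continuous and vanishes on the convex set $\{Q=0\}$. Integrating along segments shows that it is $4m$-Lipschitz from $\ell_\infty$ to $\ell_1$. Finally, $90m^2+4m\le100m^2$. □

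*Proof of Theorem 2.1(c).* Setting $z_{t+1},\dots,z_T$ to zero does not change $(z-\mathbf 1)_+$. It therefore changes neither $\nabla(\frac12Q^2)$, nor $M_0,\dots,M_t$, nor $G_1,\dots,G_t$. The entries of $\nabla(\frac12Q^2)$ after position $t$ are zero.

By (5), $M_t>\delta/2$. For $s>t$ this gives $\theta_jM_{s-1}>\delta/2$, so every $a_{s,j}$ vanishes. This holds both for $z$ and for its truncation. □

*Proof of Theorem 2.1(d).* At $z^*$ we have $Q=0$ and $M_{s-1}\ge-1$, so $z_s^*-\theta_jM_{s-1}\le0$ for all $s$ and $j$. Hence $\Phi(z^*)=0$ and $M_T(z^*)=-1+T\delta\le-\frac34$.

Also $y_T\ge-\frac12-\frac34\delta$, so (5) gives $M_T(y)\ge-\frac12$. Part (a) now gives $\langle\Phi(y),y-z^*\rangle\ge1/32$. It remains to note that $z-y=\frac13(y-z^*)$. □

## C PROOFS FOR SECTION 4

Take $L=R=1$ throughout.

### C.1 Hiding rules

**Lemma C.1.** The following spaces hide $T$ functionals with the stated margins.

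(a) $\ell_p^d$ and $S_p^d$ with $2\le p\le\infty$ and $d\ge T(T+1)$: $\Delta=T^{-1/p}$.

(b) $\ell_p^d$ and $S_p^d$ with $1\le p\le2$ and $d\ge4T$: $\Delta=(2T)^{-1/2}$.

(c) Every infinite-dimensional space: $\Delta=\frac12T^{-1/q_E}$.

(d) Every space that is not superreflexive: $\Delta=\frac14$.

The rules in (a)–(c) accept arbitrary points of $E$ and give $\ell_t(x_s)=0$ for $s\le t$.

*Proof.* The diagonal map $S_p^d\to\ell_p^d$ is a contraction, and it is an isometry on diagonal matrices. A rule for $\ell_p^d$, applied to the diagonals of the queries, is therefore a rule for $S_p^d$.

*(a)* Fix $T$ disjoint blocks of $T+1$ coordinates. By counting dimensions, some functional $\ell_t$ of norm one is supported on block $t$ and vanishes on $x_1,\dots,x_t$. Let $v_t$ be a unit vector on that block with $\ell_t(v_t)=1$. Take $x^*=-T^{-1/p}\sum_tv_t$.

*(b)* Let $v_t$ be a vertex of the polytope

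$$\{v\in[-1,1]^d:\ v\perp x_1,\dots,x_t,v_1,\dots,v_{t-1}\}.$$

There are fewer than $2T\le d/2$ equations, so at least $d/2$ coordinates of $v_t$ equal $\pm1$. Thus the $v_t$ are orthogonal and $\|v_t\|_2^2\ge d/2$. Put

$$\ell_t=d^{1/p-1}v_t,\qquad x^*=-\Delta\,d^{1-1/p}\sum_t\frac{v_t}{\|v_t\|_2^2}.$$

Then $\|\ell_t\|_*\le1$ and $\ell_t(x^*)=-\Delta$. Moreover $\|x^*\|_p\le d^{1/p-1/2}\|x^*\|_2\le\Delta\sqrt{2T}=1$.

*(c)* Apply Theorem A.5 with $n=3T^2$ and split the coordinates into $T$ equal blocks. This gives subspaces $V_1,\dots,V_T$ of dimension $3T$ such that $\|\sum_tv_t\|\le2T^{1/q_E}$ for all unit vectors $v_t\in V_t$. In round $t$ put

$$V=V_t\cap\bigcap_{s<t}\ker\ell_s,\qquad W=\operatorname{span}\{x_1,\dots,x_t,v_1,\dots,v_{t-1}\}.$$

Then $\dim V>2T>\dim W$. Theorem A.6 gives a unit vector $v_t\in V$ at distance one from $W$. By Hahn–Banach, some $\ell_t$ of norm one vanishes on $W$ and has $\ell_t(v_t)=1$. By construction $\ell_t(v_s)=0$ whenever $s\ne t$. Take $x^*=-\Delta\sum_tv_t$.

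*(d)* Apply Theorem A.4 with $n=2(128T)^T$, and put $I_0=\{1,\dots,n\}$. Split $[-1,1]$ into $128T$ intervals of equal length. In round $t$, choose $I_t\subseteq I_{t-1}$ of size at least $|I_{t-1}|/(128T)$ such that all values $f_i(x_t)$ with $i\in I_t$ lie in one interval. Put

$$\ell_t=\tfrac12\big(f_{\min I_t}-f_{\max I_t}\big).$$

The sets are nested, so $|\ell_t(x_s)|\le1/(128T)=\Delta/(32T)$ for $s\le t$. Since $|I_T|\ge2$, the index $j=\min I_T$ satisfies $\min I_t\le j<\max I_t$ for every $t$. Hence $\ell_t(e_j)=\frac14$ for every $t$. Take $x^*=-e_j$. □

Lemma C.1 and Theorem 3.2 give all the deterministic lower bounds of Theorems 4.1 and 4.2. The proof of Theorem 3.2 uses the feasibility of $x_1,\dots,x_{T-1}$ only to call the rule. The last sentence of the lemma therefore gives Theorem 4.1(a).

### C.2 Randomized methods

*Proof of Theorem 4.1(b).* As before, it suffices to treat $\ell_p^d$. Put $\Delta=T^{-1/p}$ and $\tau=\Delta/(32T)$. Take $T$ disjoint blocks of size

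$$n=\lceil2\tau^{-2}\ln(4T^2)\rceil=O(T^3\ln T).$$

Let $\sigma_t$ be independent uniform sign vectors on the blocks, and put

$$\ell_t=n^{1/p-1}\sigma_t,\qquad x^*=-\Delta\,n^{-1/p}\sum_t\sigma_t.$$

Then $\|\ell_t\|_*=\|x^*\|_p=1$ and $\ell_t(x^*)=-\Delta$.

If $\|x\|_p\le1$, then $\ell_t(x)$ is a Rademacher sum whose coefficient vector has Euclidean norm at most $n^{-1/2}$. Hoeffding's inequality gives

$$\Pr\big(|\ell_t(x)|>\tau\big)\le2e^{-n\tau^2/2}\le\frac1{2T^2}.$$

Fix the seed of the method and answer its $t$th query with $F^t$, as in Theorem 3.2. On transcripts that no operator produces, let the method query $0$. Then $x_s$ depends only on $\sigma_1,\dots,\sigma_{s-1}$, so it is independent of $\ell_t$ for $t\ge s$. A union bound shows that (7) holds for all $t$ with probability at least $\frac12$.

For every choice of signs, $F\in\mathcal M_1$. When (7) holds, the transcript is the true run on $F$ and the gap is at least $\Delta^2/(200m)^2$. The gap of a feasible point is never negative. Averaging over the seed and the signs shows that some choice of signs has expected gap at least $\frac12\Delta^2/(200m)^2$. □

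### C.3 Upper bounds

**Two queries.** In finite dimension, query $0$ and output $x\in\arg\min_{X_1}\langle F(0),\cdot\rangle$. For $y\in X_1$,

$$\langle F(y),x-y\rangle\le\langle F(y)-F(0),x-y\rangle\le2. \tag{13}$$

**Lemma C.2 (dual extrapolation).** Let $q\ge2$, and let $\omega:X_1\to[0,\Omega]$ be continuous with

$$\omega(x)+\omega(y)-2\omega\big(\tfrac{x+y}2\big)\ge\|x-y\|^q.$$

Then $\operatorname{Risk}(T)\le2(4\Omega/T)^{2/q}$ for $T\ge3$.

*Proof. Step 1: growth at minimizers.* Let $\psi=\langle g,\cdot\rangle+\lambda\omega$ with $g\in E^*$ and $\lambda>0$. The midpoint inequality makes every minimizing sequence Cauchy, so $\psi$ has a minimizer $x$ on $X_1$. Together with $\psi(\frac{x+y}2)\ge\psi(x)$, it gives

$$\psi(y)\ge\psi(x)+\lambda\|y-x\|^q\qquad\text{for all }y\in X_1. \tag{14}$$

*Step 2: the method.* Put $N=\lfloor(T-1)/2\rfloor\ge T/4$, $r=(\Omega/N)^{1/q}$ and $\lambda=r^{2-q}$. Define

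$$\psi_t=\lambda\omega+\sum_{s\le t}\langle F(w_s),\cdot\rangle,\qquad u_t=\arg\min_{X_1}\psi_t,\qquad w_t=\arg\min_{X_1}\big\{\psi_{t-1}+\langle F(u_{t-1}),\cdot\rangle\big\}.$$

Output the average $\bar w$ of $w_1,\dots,w_N$. This uses $2N\le T-1$ answers.

*Step 3: one round.* Let $a=\|w_t-u_{t-1}\|$ and $a'=\|u_t-w_t\|$. Apply (14) first at the minimizer $w_t$ and then at the minimizer $u_{t-1}$:

$$\psi_t(u_t)\ge\psi_{t-1}(u_{t-1})+\langle F(w_t),w_t\rangle+\langle F(w_t)-F(u_{t-1}),u_t-w_t\rangle+\lambda(a^q+a'^q).$$

The third term on the right is at least $-aa'$. With $A=\max\{a,a'\}$,

$$aa'-\lambda(a^q+a'^q)\le A^2-r^{2-q}A^q\le r^2,$$

because the middle expression is nonpositive when $A\ge r$.

*Step 4: summation.* For every $y\in X_1$,

$$\sum_t\langle F(w_t),w_t\rangle\le\psi_N(y)-\psi_0(u_0)+Nr^2.$$

Hence $\sum_t\langle F(w_t),w_t-y\rangle\le\lambda\Omega+Nr^2=2Nr^2$. By monotonicity, $\langle F(y),\bar w-y\rangle\le2r^2$. □

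*Upper bound in Theorem 4.1.* Inequality (13) gives the first term of the minimum and covers $p=\infty$. Otherwise apply Lemma C.2 and Theorem A.2 with the following choices.

- For $2\le p<\infty$, take $q=p$ and $\omega=2^{p-1}\|\cdot\|^p$. The risk is at most $16\,T^{-2/p}$.
- For $1<p\le2$, take $q=2$ and $\omega=\frac2{p-1}\|\cdot\|^2$. The risk is at most $16/((p-1)T)$.
- For $1\le p<p_0:=1+1/\ln d$, we have $p_0\le2$ and $\|x\|_{p_0}\le\|x\|_p\le e\|x\|_{p_0}$. Take $q=2$ and $\omega=2e^2(\ln d)\|\cdot\|_{p_0}^2$. The risk is at most $16e^2(\ln d)/T$. □

*Upper bounds in Theorem 4.2.* Apply Lemma C.2 with $\omega=|\cdot|^q$ from Theorem A.3. This proves (a) with $a_E=2/q$. In a UMD space every finite $q>q_E$ is allowed, which together with the lower bound proves (c). □

## D PROOF OF THEOREM 5.1

### D.1 The lower bound

Put $L_0=\frac L2\min\{1,(k-1)/T\}$. Consider operators

$$F(x)=F_0(x)+\tfrac L2\,x_d\,e_d,$$

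where $F_0$ is the operator of Theorem 3.2, rescaled to Lipschitz bound $L_0$ and radius $R$. It is built with the rule of Lemma C.1(a) on the first $d-1\ge T(T+1)$ coordinates. Then $F\in\mathcal M_L$.

*Step 1: the gap.* The added term is known in advance, so any method for $F$ can be run as a method for $F_0$. Choosing the last coordinate of $y$ in (1) equal to that of the output shows that the gap for $F$ is at least the gap for $F_0$. By Theorem 3.2 with $\Delta=1$, some choice of $F_0$ makes this at least $L_0R^2/(200m)^2$. Since $k\ge2$, we have $L_0\ge\frac L4\min\{1,k/T\}$.

*Step 2: the rotation.* Since $\|\ell_t\|_1\le1$, Cauchy–Schwarz gives $\ell_t(u)^2\le\sum_i|\ell_{t,i}|u_i^2$. By (9), the diagonal matrix with entries $L_0\sum_t|\ell_{t,i}|$ is feasible for $\Lambda(F_0)$. Its trace is at most $TL_0$. Thus

$$\Lambda(F)\le TL_0+\tfrac L2\le\tfrac{kL}2.$$

Every Jacobian of $F$ has last diagonal entry $L/2$, so $\Lambda^\circ(F)\ge L/2$. Hence $\varrho(F)\le k$. □

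### D.2 The upper bound

The bound $2LR^2$ is (13). For the other bound we use a multiplicative metric update in the manner of Ene et al. (2021).

Put $\bar\Lambda=4kL$. By (11), some $B=\operatorname{diag}(b_i)$ with $\operatorname{Tr}B\le\bar\Lambda$ is feasible for $\Lambda(F)$. Start from $u_0=0$ and $h_{1,i}=\bar\Lambda/d$. With $H_t=\operatorname{diag}(h_{t,i})$, let

$$\begin{aligned}
w_t&=\arg\min_{x\in X_R}\big\{\langle F(u_{t-1}),x\rangle+\tfrac12\|x-u_{t-1}\|_{H_t}^2\big\},\\
u_t&=\arg\min_{x\in X_R}\big\{\langle F(w_t),x\rangle+\tfrac12\|x-u_{t-1}\|_{H_t}^2\big\},\\
\xi_{t,i}&=\frac{(w_t-u_{t-1})_i^2+(w_t-u_t)_i^2}{8R^2}\in[0,1],\qquad h_{t+1,i}=(1+\xi_{t,i})\,h_{t,i}.
\end{aligned}$$

Run $N=\lfloor(T-1)/2\rfloor\ge T/4$ rounds and output the average of the $w_t$.

*Step 1: one round.* Fix $y\in X_R$. The two optimality conditions and the majorant $B$ give

$$\begin{aligned}
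\langle F(w_t),u_t-y\rangle&\le\tfrac12\|y-u_{t-1}\|_{H_t}^2-\tfrac12\|y-u_t\|_{H_t}^2-\tfrac12\|u_t-u_{t-1}\|_{H_t}^2,\\
\langle F(u_{t-1}),w_t-u_t\rangle&\le\tfrac12\|u_t-u_{t-1}\|_{H_t}^2-\tfrac12\|w_t-u_t\|_{H_t}^2-\tfrac12\|w_t-u_{t-1}\|_{H_t}^2,\\
\langle F(w_t)-F(u_{t-1}),w_t-u_t\rangle&\le\tfrac12\|w_t-u_{t-1}\|_B^2+\tfrac12\|w_t-u_t\|_B^2.
\end{aligned}$$

Their sum is

$$\langle F(w_t),w_t-y\rangle\le\tfrac12\|y-u_{t-1}\|_{H_t}^2-\tfrac12\|y-u_t\|_{H_t}^2+4R^2\sum_i(b_i-h_{t,i})\,\xi_{t,i}.$$

*Step 2: the moving metric.* Each coordinate of $y-u_t$ is at most $2R$ in absolute value. Summed over $t$, the first two terms on the right are therefore at most $2R^2\bar\Lambda+2R^2\sum_{t,i}h_{t,i}\xi_{t,i}$. Hence

$$\sum_t\langle F(w_t),w_t-y\rangle\le2R^2\bar\Lambda+2R^2\sum_{t,i}(2b_i-h_{t,i})\,\xi_{t,i}. \tag{15}$$

*Step 3: each coordinate is learned once.* Fix $i$. Only rounds with $h_{t,i}<2b_i$ contribute positively to (15). They form an initial segment, and if it is nonempty the weight after it is below $4b_i\le4\bar\Lambda$. Since $\xi\le\log_2(1+\xi)$ on $[0,1]$, the $\xi_{t,i}$ in this segment sum to at most $\log_2(4d)$. The right side of (15) is thus at most

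$$2R^2\bar\Lambda+4R^2\bar\Lambda\log_2(4d)\ \le\ 5R^2\bar\Lambda\log_2(4d).$$

By monotonicity, the gap of the output is at most

$$\frac{5R^2\bar\Lambda\log_2(4d)}{N}\ \le\ \frac{80\,kLR^2\log_2(4d)}{T}.\qquad\square$$
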